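# Smallest Formulations of the Lifted Facets for Fixed-Charge Transportation with Product Blending

Claude

*Autonomous unpublished manuscript*

**Abstract**

Papageorgiou, Toriello, Nemhauser and Savelsbergh found two exponentially large classes of facets for the uncapacitated single-consumer fixed-charge transportation problem with blending. We determine how far these classes can be compressed by auxiliary variables. Suppose there are $m_+\ge2$ good and $m_-\ge2$ bad suppliers with distinct qualities, and let $m=m_++m_-$. On every such instance, the smallest linear relaxation that implies both classes has $m_+m_-\pm O(m)$ inequalities, while the smallest semidefinite one has matrix order $\Theta(m_+\sqrt{m_-}+m_-\sqrt{m_+})$. The same bounds hold for the convex hull itself when $m_+=m_-$, the bad qualities are distinct, and the good qualities take at most $\sqrt m$ values. Finally, for arbitrary qualities, we consider approximating the convex hull within a fixed factor $\rho>1$ in the fixed charges. The worst-case size is then $\Theta(m^2)$ for linear formulations and $\Theta(m^{3/2})$ for semidefinite ones.

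## 1 Introduction and Problem Statement

A refinery can use a cheap stream that misses a quality specification, provided it mixes in enough of a better one. If opening each supply line carries a fixed charge, the choice of streams becomes a mixed-integer program. Papageorgiou, Toriello, Nemhauser and Savelsbergh [16] call this the *fixed-charge transportation problem with product blending*, and they derive cutting planes from its uncapacitated single-consumer case.

In that case the set $S$ of $m$ suppliers consists of a set $S^+$ of $m_+\ge1$ *good* suppliers and a set $S^-$ of $m_-\ge1$ *bad* suppliers. The quality of $i\in S^+$ exceeds the specification by $q_i>0$, and that of $k\in S^-$ falls short by $r_k>0$. With flows $x$ and arc indicators $y$, the feasible set $X$ consists of the points $(x,y)\in\mathbb R^m_+\times\{0,1\}^m$ with

$$\sum_{i\in S^+}q_ix_i\ge\sum_{k\in S^-}r_kx_k,\qquad \sum_{s\in S}x_s\le1,\qquad x\le y. \tag{1}$$

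Let $P=\operatorname{conv}(X)$. The *lifted blending* and *lifted variable upper bound* inequalities of [16] complete the description of $P$ when $m_+=1$ or $m_-=1$, though not in general. They are exponentially many and are added by separation. We ask for the smallest model that has their full strength from the outset.

A *formulation* of a set $Q$ describes $Q$ as the projection of the solutions to a system of linear equations and a constraint $A(x,y,w)\succeq0$. Here $w$ is a vector of auxiliary variables, and $A$ is an affine map into real symmetric block-diagonal matrices, with blocks of orders $D_1,D_2,\dots$. The *size* of the formulation is $D=\sum_hD_h$. The formulation is *linear* if every $D_h=1$, in which case $D$ counts inequalities. Coefficients may be any real numbers.

Extended formulations have been studied for fixed-charge transportation on trees [1] and for substructures of pooling problems [4]. In general, their minimum size is governed by factorizations of slack matrices [7, 9, 19]. Superpolynomial semidefinite lower bounds are known for hard combinatorial problems [12, 14], but $P$ has a linear formulation of quadratic size. To our knowledge, the only earlier lower bound for $P$ is the dimension bound $2m+1$ of [10]. Semidefinite formulations were shown to be asymptotically smaller than linear ones for certain cyclic polytopes in [6]. The gap there is wider than ours; what we obtain for the blending model is matching upper and lower bounds for both kinds of formulation.

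In Section 2, we prove these bounds for the two facet classes. In Section 3, we obtain an exact formulation of $P$, of optimal order when $m_+=m_-$, the bad qualities are distinct, and there are few good qualities. In Section 4, we settle the worst-case size of fixed-factor approximations of $P$ with no restriction on the qualities. Section 5 states what remains open.

## 2 Formulations of the Two Facet Classes

Let $n_+$ and $n_-$ be the numbers of distinct values among the $q_i$ and the $r_k$. The standing assumption of [16] is $n_\pm=m_\pm$, but we also allow ties. Indices $i,j$ refer to good suppliers and $k,l$ to bad ones. Put

$$u_i=1/q_i,\qquad v_k=1/r_k,\qquad a_i=q_ix_i,\qquad a_k=r_kx_k,\qquad b=y-x.$$

We write $t^+=\max\{t,0\}$, and $[\,\cdot\,]$ for the 0/1 value of a condition.

### 2.1 Blends and Slacks

The *blend* $\pi^{ik}\in X$ has $x_i=u_i/(u_i+v_k)$, $x_k=v_k/(u_i+v_k)$, $y_i=y_k=1$, and all other coordinates zero. Blends appear among the extreme points listed in [16]. Giving each of them a variable yields a disjunctive formulation in the sense of Balas [2].

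**Proposition 1** *A point $(x,y)$ lies in $P$ if and only if $\sum_sx_s\le1$, $y\le\mathbf 1$, and some $z\ge0$ satisfies*

$$\sum_kz_{ik}\le a_i,\qquad \sum_kv_kz_{ik}\le b_i,\qquad\forall\, i\in S^+, \tag{2a}$$

$$\sum_iz_{ik}=a_k,\qquad \sum_iu_iz_{ik}\le b_k,\qquad\forall\, k\in S^-. \tag{2b}$$

*Thus $P$ has a linear formulation of size at most $m_+m_-+3m+1$.*

**Proof** Suppose $\sum_sx_s\le1$ and $z\ge0$ satisfies the left-hand constraints of (2). Define

$$y'_i=x_i+\sum_kv_kz_{ik},\qquad y'_k=x_k+\sum_iu_iz_{ik}. \tag{3}$$

Give weight $(u_i+v_k)z_{ik}$ to $\pi^{ik}$ and weight $u_i(a_i-\sum_kz_{ik})$ to $(e_i,e_i)$, where $e_i$ is a unit vector. These weights total $\sum_sx_s$. Putting the remaining weight on the origin shows that $(x,y')\in P$. The right-hand constraints of (2) say that $y'\le y$. Sufficiency follows, since $P$ is closed under raising coordinates of $y$ up to 1.

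For necessity it is enough to consider $(x,y)\in X$. Take $z_{ik}=a_ia_k/\sum_{j\in S^+}a_j$, or $z=0$ if $x=0$. The left-hand constraints hold, so $y'\le\mathbf 1$. Moreover $y'_s=0$ whenever $x_s=0$. Hence $y'\le y$. □

In our variables, the lifted blending inequalities are

$$\sum_{i\in T}b_i+v_l\sum_{i\in S^+\setminus T}a_i-\sum_{k\in S^-}\min\{v_k,v_l\}\,a_k\ge0, \tag{4}$$

and the lifted variable upper bound inequalities are

$$v_l\sum_{k\in U}(b_k-u_ja_k)+v_l\sum_{i\in S^+\setminus T}(u_j-u_i)^+a_i+\sum_{i\in T}(u_j-u_i)^+b_i\ge0. \tag{5}$$

Here $T\subseteq S^+$, $j\in S^+$, $l\in S^-$, and $l\in U\subseteq\{k:v_k\ge v_l\}$. These are inequalities (4) and (5) of [16], the latter multiplied by $u_jv_l$. Let $R$ be the continuous relaxation of $X$ intersected with all of them.

For a linear form $L=\sum_{s\in S}(\lambda_sa_s+\mu_sb_s)$, define its *slack*

$$\sigma(i,k)=(u_i+v_k)L(\pi^{ik})=\lambda_i+\lambda_k+\mu_iv_k+\mu_ku_i.$$

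In (4) and (5) we have $\mu\ge0$, and $\lambda_i\ge0$ for $i\in S^+$. Therefore every solution $z$ of (2), *whatever its signs*, satisfies

$$L(x,y)\ge\sum_{i,k}z_{ik}\,\sigma(i,k). \tag{6}$$

The slack of (4) is $(v_k-v_l)^+$ for $i\in T$ and $(v_l-v_k)^+$ for $i\notin T$. Equivalently,

$$\sigma(i,k)=\big([i\in T]-[v_k\le v_l]\big)^2\,|v_k-v_l|. \tag{7}$$

The slack of (5) is

$$\sigma(i,k)=|u_i-u_j|\cdot\begin{cases}v_l[k\in U]&\text{if }u_i\ge u_j,\\ v_l-v_l[k\in U]&\text{if }u_i<u_j,\ i\notin T,\\ v_k-v_l[k\in U]&\text{if }u_i<u_j,\ i\in T.\end{cases} \tag{8}$$

Both slacks are nonnegative, so $P\subseteq R$ also in the presence of ties.

### 2.2 Matching Bounds on Formulation Size

Our main result consists of the following two theorems.

**Theorem 1 (Lower Bound)** *Every formulation of a set $Q$ with $P\subseteq Q\subseteq R$ satisfies*

$$D\ge\max\left\{m_+\sqrt{n_--1},\ m_-\sqrt{n_+-1}\right\}$$

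*and*

$$\sum_h\binom{D_h+1}{2}\ge\max\big\{m_+(n_--1),\ m_-(n_+-1)\big\}.$$

**Theorem 2 (Upper Bound)** *Some set $Q$ with $P\subseteq Q\subseteq R$ has an explicit formulation of size at most*

$$4m_+\sqrt{n_-}+4m_-\sqrt{n_+}+10m+2.$$

Together with Proposition 1, they give the following.

**Corollary 1** *Suppose the qualities are distinct and $m_+,m_-\ge2$. Over all sets $Q$ between $P$ and $R$, the minimum size of a linear formulation is $m_+m_-\pm O(m)$, and the minimum size of a formulation is $\Theta(m_+\sqrt{m_-}+m_-\sqrt{m_+})$. If the blocks have bounded order, the minimum size is $\Theta(m_+m_-)$.*

For the lower bound, we show that each supplier needs its own part of the formulation, although the slack matrix has no such block structure. For the upper bound, we let the variables $z_{ik}$ become negative. We replace their $m_+m_-$ sign constraints by one matrix inequality that keeps the right side of (6) nonnegative.

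**Example.** Take two good suppliers and three bad ones with $v=(3,2,1)$. Index rows by blends $(i',k)$, and columns by the inequalities (4) with $T=\{i\}$ and threshold $v_l$. The slacks form the matrix

$$\begin{pmatrix}M&M^{\mathsf T}\\ M^{\mathsf T}&M\end{pmatrix},\qquad M=\begin{pmatrix}0&1&2\\0&0&1\\0&0&0\end{pmatrix}.$$

If the entries with $k>l$ are erased, only zeros remain in the off-diagonal blocks, and the two suppliers decouple. Each diagonal block retains the entries $v_k-v_l$ for $k\le l$. Extending this formula below the diagonal gives rank two for any number $n\ge2$ of distinct bad qualities, but it creates negative entries. We will see that every *nonnegative* completion has rank at least $n-1$.

### 2.3 The Lower Bound

Let the rows and the columns of a matrix $H$ each be divided into groups $1,\dots,n$. Write $H_{\le k,\ge k}$ for the submatrix with row groups at most $k$ and column groups at least $k$, and define $H_{<k,\ge k}$ similarly. Put

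$$\delta_k=\operatorname{rank}H_{\le k,\ge k}-\operatorname{rank}H_{<k,\ge k},\qquad\delta(H)=\sum_{k=1}^n\delta_k.$$

The next lemma is the triangular minimal rank formula of Kaashoek and Woerdeman [11, 18]. We include its short proof.

**Lemma 1** *We have $\delta(H)\le\operatorname{rank}H$. Some matrix of rank at most $\delta(H)$ agrees with $H$ wherever a row group $k$ meets a column group $l\ge k$.*

**Proof** From group $k$, select $\delta_k$ rows that are independent modulo the earlier groups when restricted to the column groups $\ge k$. Taken together, the selected rows are independent in $H$, which proves the first claim.

Now rebuild the groups in order, keeping the selected rows. On the column groups $\ge k$, any other row of group $k$ is a linear combination of selected rows of that group and rows already rebuilt. Replace the whole row by this combination. The resulting matrix has the required entries, and its rows lie in the span of the selected rows. □

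**Lemma 2** *Let $Q$ contain the origin, and let $I$ be a finite set. For $i\in I$ and $k,l\in\{1,\dots,n\}$, let $g_{ik}$ be a positive multiple of a point of $Q$, and let $L_{il}$ be a linear form that is nonnegative on $Q$. Suppose that*

$$L_{il}(g_{i'k})=[i'=i]\,(\lambda_{ik}-\mu_{il})\qquad\text{whenever }k\le l, \tag{9}$$

*where $\lambda_{i,l+1}<\mu_{il}$ for all $l<n$. Then every formulation of $Q$ satisfies*

$$D\ge|I|\sqrt{n-1},\qquad \sum_h\binom{D_h+1}2\ge|I|(n-1).$$

**Proof** *Step 1: Factorization.* This step is standard [7, 9]. Let $W$ be the solution set of the formulation, and fix a relative interior point of $W$. Any vector in the kernel of $A$ at this point is in the kernel of $A$ throughout the affine hull of $W$. Restrict the variables to that affine hull, and restrict each block to its range at the chosen point. This gives a strictly feasible formulation whose blocks are no larger.

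The minimum of $L_{il}$ on $Q$ is zero. By strong duality, there is a block-diagonal $B_{il}\succeq0$ with $L_{il}=\langle A(\cdot),B_{il}\rangle$ on $W$. Lifting the points of $Q$ and scaling gives block-diagonal matrices $A_{i'k}\succeq0$ such that

$$L_{il}(g_{i'k})=\sum_h\langle A^h_{i'k},B^h_{il}\rangle=\sum_h\big\|(A^h_{i'k})^{1/2}(B^h_{il})^{1/2}\big\|_F^2. \tag{10}$$

*Step 2: Decoupling.* Let $H^h$ be the matrix whose block in row $(i',k)$ and column $(i,l)$ is $(A^h_{i'k})^{1/2}(B^h_{il})^{1/2}$. Its rank is at most $D_h$. Group its rows by $k$ and its columns by $l$. Let $H_i^h$ be the submatrix in which both indices from $I$ equal $i$, and put $d_{ih}=\delta(H_i^h)$.

By (9) and (10), the blocks with $i'\ne i$ and $k\le l$ vanish. Each submatrix in the definition of $\delta(H^h)$ is therefore a direct sum over $i$. Lemma 1 gives

$$\sum_{i\in I}d_{ih}=\delta(H^h)\le D_h. \tag{11}$$

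Replace each $H_i^h$ by the matrix of rank at most $d_{ih}$ supplied by Lemma 1. Let $N_i(k,l)$ be the sum, over all $h$, of the squares of the entries in its $(k,l)$ block. Then $N_i$ is a nonnegative $n\times n$ matrix with $N_i(k,l)=\lambda_{ik}-\mu_{il}$ for $k\le l$.

The entrywise square of a matrix of rank $d$ has rank at most $\binom{d+1}2$. Summing rows or columns within groups does not raise the rank. Hence

$$\operatorname{rank}N_i\le\sum_h\binom{d_{ih}+1}2\le\Big(\sum_hd_{ih}\Big)^2. \tag{12}$$

*Step 3: The rank of $N_i$.* Fix $i$ and drop it from the notation. The matrix $E(k,l)=N(k,l)-(\lambda_k-\mu_l)$ is strictly lower triangular. Its entries $E(l+1,l)$ are positive, because $N\ge0$ and $\lambda_{l+1}<\mu_l$. Thus the kernel of $E$ is spanned by $e_n$.

Suppose $Nw=0$ and $\sum_lw_l=0$. The first row of $N$ gives $\sum_l\mu_lw_l=0$, and so $Ew=0$. Then $w$ is a multiple of $e_n$ with coordinate sum zero, so $w=0$. The kernel of $N$ therefore has dimension at most one, and $\operatorname{rank}N\ge n-1$.

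By (12), every $i$ satisfies $\sum_hd_{ih}\ge\sqrt{n-1}$ and $\sum_h\binom{d_{ih}+1}2\ge n-1$. Sum over $i$ and apply (11), using the superadditivity of $d\mapsto\binom{d+1}2$ for the second bound. □

**Proof of Theorem 1:** Choose one bad supplier of each quality, and number them so that $v_1>\dots>v_{n_-}$. Let $I=S^+$ and $g_{ik}=(u_i+v_k)\pi^{ik}$. Let $L_{il}$ be the left side of (4) with $T=\{i\}$. By (7), condition (9) holds with $\lambda_{ik}=v_k$ and $\mu_{il}=v_l$. Lemma 2 gives the first term of each maximum.

For the second terms, choose one good supplier of each quality, with $u_1>\dots>u_{n_+}$. For $l\in S^-$, take (5) with $T=\emptyset$ and $U=\{l\}$, and divide it by $v_l$. By (8), its slack at $(i,k)$ is $[k=l](u_i-u_j)$ whenever $i\le j$. Lemma 2 now applies with $I=S^-$. □

### 2.4 The Upper Bound

We will write (7) and (8) as sums of squares of functions from one small space. The next lemma does this in one variable. Its space does not depend on the threshold $\tau$.

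**Lemma 3** *Let $V$ be a set of $n$ positive numbers. There is a space $\mathcal G(V)$ of real functions on $V$, containing the constants and of dimension at most $4\sqrt n+5$, with the following property. For every $\tau>0$ there are maps $\xi,\eta:V\to\mathbb R^5$, with all coordinates in $\mathcal G(V)$, such that*

$$\|\xi(v)\|^2=\tau,\qquad\|\eta(v)\|^2=v,\qquad\|\xi(v)-\eta(v)\|^2=|v-\tau|,\qquad\forall\,v\in V. \tag{13}$$

**Proof** For $v,w>0$, put

$$c(v,w)=\sqrt{\frac{\min\{v,w\}}{\max\{v,w\}}},\qquad\bar c(v,w)=\sqrt{1-c(v,w)^2}.$$

We use two facts about $c$. First, $c(v,w)=c(v,p)\,c(p,w)$ whenever $p$ lies between $v$ and $w$. Second, $c(v,w)$ is the inner product of the unit vectors $\mathbf 1_{[0,v]}/\sqrt v$ and $\mathbf 1_{[0,w]}/\sqrt w$ in $L^2(\mathbb R)$. Applying the Cauchy–Schwarz inequality to their components orthogonal to $\mathbf 1_{[0,p]}$ gives, for any $p>0$,

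$$|c(v,w)-c(v,p)\,c(w,p)|\le\bar c(v,p)\,\bar c(w,p). \tag{14}$$

Let $t=\lceil2\sqrt n\rceil$. Sort $V$ and cut it into $\lceil n/t\rceil$ *runs* of at most $t$ consecutive elements. The *ends* of a run are its least and greatest elements, and the *position* of an element is its place within its run. Let $\mathcal G(V)$ be spanned by:

- the indicator functions of the $t$ positions;
- for each run and each of its ends $p$, the two functions that equal $\sqrt v\,c(v,p)$ and $\sqrt v\,\bar c(v,p)$ on the run and vanish elsewhere.

This space contains the constants, and its dimension is at most $t+4\lceil n/t\rceil\le4\sqrt n+5$.

Given $\tau$, choose among the ends of all runs an end $p$ maximizing $\gamma=c(\tau,p)$, and let $J$ be its run. By (14), for each $v\in J$ there is $\theta(v)\in[-1,1]$ with

$$c(v,\tau)=\gamma\,c(v,p)+\theta(v)\,\bar c(\tau,p)\,\bar c(v,p). \tag{15}$$

Extend $\theta$ to $V$ so that it depends only on position, using the value 0 for positions absent from $J$. Define

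$$\xi(v)=\sqrt\tau\,\Big(\gamma,\ \ \bar c(\tau,p)\,\theta(v),\ \ \bar c(\tau,p)\sqrt{1-\theta(v)^2},\ \ 0,\ \ 0\Big).$$

This map depends only on position, so its coordinates lie in $\mathcal G(V)$. We define $\eta$ separately on each run.

Case 1: On $J$, put

$$\eta(v)=\sqrt v\,\big(c(v,p),\ \bar c(v,p),\ 0,\ 0,\ 0\big).$$

Case 2: Let $J'\ne J$ be another run. Then $\tau\notin[\min J',\max J']$, since otherwise the end of $J'$ facing $p$ would give a value larger than $\gamma$. Hence one end $p'$ of $J'$ lies between $\tau$ and every $v\in J'$. With $\kappa=c(\tau,p')/\gamma\le1$, put

$$\eta(v)=\sqrt v\,\Big(\kappa\,c(v,p'),\ \ 0,\ \ 0,\ \ \sqrt{1-\kappa^2}\,c(v,p'),\ \ \bar c(v,p')\Big).$$

The coordinates of $\eta$ lie in $\mathcal G(V)$, and the first two identities in (13) are immediate. Moreover,

$$\langle\xi(v),\eta(v)\rangle=\sqrt{v\tau}\,c(v,\tau)=\min\{v,\tau\}.$$

In Case 1 this is (15), and in Case 2 it follows from $c(v,\tau)=c(v,p')\,c(p',\tau)$. Expanding $\|\xi-\eta\|^2$ gives the third identity. □

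**Proof of Theorem 2:** Let $\mathcal G^+$ and $\mathcal G^-$ be the spaces of Lemma 3 for the values $u_i$ and $v_k$. Let $\mathcal F$ be the space of functions on $S^+\times S^-$ of the form

$$F(i,k)=g_i(v_k)+g_k(u_i),\qquad g_i\in\mathcal G^-,\quad g_k\in\mathcal G^+.$$

Its dimension is at most $m_+(4\sqrt{n_-}+5)+m_-(4\sqrt{n_+}+5)$. The condition

$$\sum_{i,k}z_{ik}\,F(i,k)^2\ge0,\qquad\forall\,F\in\mathcal F, \tag{16}$$

is a matrix inequality of order $\dim\mathcal F$. Indeed, if the vector $\phi$ lists a basis of $\mathcal F$, it reads $\sum_{i,k} z_{ik}\,\phi(i,k)\phi(i,k)^{\mathsf T}\succeq0$.

Define $Q$ by the continuous relaxation of $X$, together with (2) and (16), where $z$ is unrestricted in sign. There are at most $5m+2$ scalar inequalities, so the size is as claimed. Every $z\ge0$ satisfies (16), so $P\subseteq Q$.

By (6) and (16), to prove $Q\subseteq R$ it suffices to write each slack as $\|F(i,k)\|^2$ for a vector function $F$ with coordinates in $\mathcal F$. Take $\xi,\eta$ from Lemma 3 for $\mathcal G^-$ and $\tau=v_l$. For the slack (7), use

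$$F(i,k)=\big([i\in T]-[v_k\le\tau]\big)\big(\xi(v_k)-\eta(v_k)\big). \tag{17}$$

For each fixed $i$, the term containing $[i\in T]$ has coordinates in $\mathcal G^-$. The other term does not depend on $i$. Thus $F$ has coordinates in $\mathcal F$.

For the slack (8), Lemma 3 also provides a map $f$ with coordinates in $\mathcal G^+$ and $\|f(u)\|^2=|u-u_j|$. Let $\zeta_i$ be the map $0$, $\xi$ or $\eta$ in the three respective cases of (8), and put

$$F(i,k)=f(u_i)\otimes\zeta_i(v_k)-[k\in U]\,f(u_i)\otimes\xi(v_k).$$

The first term has coordinates in $\mathcal G^-$ for fixed $i$, and the second has coordinates in $\mathcal G^+$ for fixed $k$. Finally,

$$\|F(i,k)\|^2=|u_i-u_j|\,\big\|\zeta_i(v_k)-[k\in U]\,\xi(v_k)\big\|^2.$$

This equals (8) by (13), because $v_k\ge v_l$ for $k\in U$. □

### 2.5 Relation to Known Factorization Bounds

The zero pattern of a slack matrix cannot by itself prove the semidefinite bound of Theorem 1. The entrywise square has the same zeros and has a semidefinite factorization of order at most $2m+1$ [5, Theorem 2.9]. For linear formulations, zero patterns can give bounds quadratic in the rank, as the fooling sets of [8] show.

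The closest precedent for Lemma 2 is the superadditivity of positive semidefinite rank on block-triangular matrices [5, Theorem 2.10]; see also [15]. That result needs an entire off-diagonal block to vanish, whereas Lemma 2 needs only a triangle of each block. Inequality (12) is the usual dimension count [5, Proposition 2.5].

Lemma 3 is related to the $O(\sqrt n)$ factorizations of the $n\times n$ nonequality matrix [5, 15]. The idea of letting about $\sqrt n$ groups of points share factors appears in work on linear formulations of low-dimensional polytopes [13, 17].

## 3 Special Case: Few Good Qualities

In this section, we turn from the two facet classes to $P$ itself.

**Theorem 3 (An Exact Formulation)** *The polytope $P$ has a formulation of size $O(m_+\sqrt{m_-}+n_+m_-)$. In particular, suppose $m_+=m_-=n_-$ and $n_+\le\sqrt m$. Then the minimum size of a formulation of $P$ is $\Theta(m^{3/2})$, and that of a linear formulation is $m^2/4\pm O(m)$.*

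The proof treats one good quality at a time. For nonempty $I\subseteq S^+$ and $K\subseteq S^-$, let $C(I,K)$ be the set of $(\alpha,\beta,\omega)$ for which some $z\ge0$ satisfies

$$\sum_{k\in K}z_{ik}=\alpha_i,\quad\sum_{k\in K}v_kz_{ik}\le\beta_i\quad(i\in I),\qquad\sum_{i\in I}z_{ik}=\omega_k\quad(k\in K). \tag{18}$$

**Lemma 4** *The cone $C(I,K)$ has a formulation of size $O(|I|\sqrt{|K|}+|K|)$.*

**Proof** Impose $\alpha,\beta,\omega\ge0$ and (18), with $z$ unrestricted in sign. Add (16) for the space of functions $g_i(v_k)+t_k$ on $I\times K$, where $g_i\in\mathcal G(\{v_k:k\in K\})$ and $t_k\in\mathbb R$. This system has the stated size and admits every point of $C(I,K)$.

Conversely, consider a solution. The calculation in (6), (7) and (17) works for any $\tau>0$ and $T\subseteq I$. Taking $T=\{i:\beta_i\le\tau\alpha_i\}$ gives

$$\sum_k\omega_k\min\{v_k,\tau\}\le\sum_i\min\{\beta_i,\tau\alpha_i\},\qquad\forall\,\tau>0. \tag{19}$$

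We deduce that (18) has a nonnegative solution. This step is a version of Blackwell's comparison theorem for dichotomies [3].

Since $\sum_i\alpha_i=\sum_k\omega_k$, we may relax the first equations of (18) to $\sum_kz_{ik}\le\alpha_i$. If no nonnegative solution exists, Farkas' lemma gives $\lambda,\mu\ge0$ and $\nu$ with

$$\nu_k\le\lambda_i+\mu_iv_k\quad\forall\, i,k,\qquad\sum_k\nu_k\omega_k>\sum_i(\lambda_i\alpha_i+\mu_i\beta_i).$$

Let $\Phi(s,t)=\min_i(\lambda_is+\mu_it)$ on $\mathbb R_+^2$. The function $\Phi(1,\cdot)$ is nonnegative, nondecreasing, concave and piecewise linear. By homogeneity and continuity, $\Phi$ is a nonnegative combination of $s$, $t$, and finitely many functions $\min\{t,\tau s\}$.

Each of these functions $\Psi$ satisfies $\sum_k\omega_k\Psi(1,v_k)\le\sum_i\Psi(\alpha_i,\beta_i)$. For the first two this follows by summing (18), and for the others it is (19). Hence

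$$\sum_k\nu_k\omega_k\le\sum_k\omega_k\Phi(1,v_k)\le\sum_i\Phi(\alpha_i,\beta_i)\le\sum_i(\lambda_i\alpha_i+\mu_i\beta_i),$$

a contradiction. □

We assemble these cones in a form that will also serve in Section 4. Given numbers $\hat u_{ik},\hat v_{ik}\ge0$, define $\hat P$ by the system of Proposition 1, with the terms $u_iz_{ik}$ and $v_kz_{ik}$ in (2) replaced by $\hat u_{ik}z_{ik}$ and $\hat v_{ik}z_{ik}$. Call a rectangle $I\times K$ a *tile* in either of two cases:

- On $I\times K$, $\hat u_{ik}$ is constant and $\hat v_{ik}=v_k$. The *cost* of the tile is $|I|\sqrt{|K|}+|K|$.
- On $I\times K$, $\hat v_{ik}$ is constant and $\hat u_{ik}=u_i$. The cost is $|K|\sqrt{|I|}+|I|$.

**Proposition 2** *If $S^+\times S^-$ is partitioned into tiles of total cost $\Gamma$, then $\hat P$ has a formulation of size $O(\Gamma+m)$.*

**Proof** The variables of a tile of the first kind enter the modified system (2) only through their row sums, their column sums, and the sums $\sum_{k\in K}v_kz_{ik}$. The last of these appear only on the smaller side of inequalities. We may therefore replace the variables of the tile by a point $(\alpha,\beta,\omega)\in C(I,K)$, contributing $\alpha_i$, $\beta_i$, $\omega_k$ and $\hat u\,\omega_k$ to the four sums in (2). Lemma 4 formulates this cone. For tiles of the second kind, exchange the roles of the two sides. Only $O(m)$ other inequalities remain. □

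**Proof of Theorem 3:** Take $\hat u_{ik}=u_i$ and $\hat v_{ik}=v_k$, so that $\hat P=P$. For each class $I$ of good suppliers with equal quality, $I\times S^-$ is a tile. The total cost is $m_+\sqrt{m_-}+n_+m_-$, so Proposition 2 gives the upper bound. The remaining claims follow from Theorem 1 with $Q=P$ and from Proposition 1. □

## 4 Approximating the Convex Hull

We now allow arbitrary qualities. For $\rho\ge1$, call $Q\supseteq P$ a *$\rho$-relaxation* if for each $(x,y)\in Q$ there is $y'\le\rho y$ with $(x,y')\in P$. Such a relaxation admits exactly the same flows as $P$. At each flow, it underestimates the minimum of any nonnegative fixed-charge objective over $P$ by a factor of at most $\rho$.

**Theorem 4 (Approximate Formulations)**

1. *For every instance and every $\varepsilon\in(0,1]$, some $(1+\varepsilon)$-relaxation has a formulation of size $O(m^{3/2}+\varepsilon^{-1}m\log m)$.*
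2. *Let $\rho\ge1$. Let the $q_i$ be $1,\dots,m_+$, and let the $r_k$ be $(2\rho)^{-1},\dots,(2\rho)^{-m_-}$. Then every formulation of a $\rho$-relaxation has size at least $m_+\sqrt{m_--1}$, and every linear one has size at least $m_+(m_--1)$.*

Thus, for each fixed $\rho>1$, the worst-case size over instances with $m$ suppliers is $\Theta(m^{3/2})$, and it is $\Theta(m^2)$ for linear formulations. Size $O(m^{3/2})$ already attains the factor $1+O(\log m/\sqrt m)$.

**Proof** 1. Sort all suppliers by their values $u_i$ or $v_k$. Split the list into a lower and an upper half, and continue recursively. Each pair $(i,k)$ is separated by exactly one split.

Consider a split of $m'$ suppliers, and let $\tau$ be the largest value in its lower half. If $i$ is in the lower half and $k$ in the upper half, let $\hat v_{ik}=v_k$, and let $\hat u_{ik}$ be $u_i$ rounded down to a multiple of $\varepsilon\tau$. If $k$ is in the lower half and $i$ in the upper half, keep $u_i$ and round $v_k$ instead. In both cases,

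$$0\le u_i-\hat u_{ik}\le\varepsilon v_k,\qquad0\le v_k-\hat v_{ik}\le\varepsilon u_i. \tag{20}$$

There are at most $1+1/\varepsilon$ rounded values. Grouping the lower half by rounded value partitions the pairs separated by this split into tiles of total cost $O((m')^{3/2}+m'/\varepsilon)$.

At depth $d<\lceil\log_2m\rceil$ there are at most $2^d$ splits, each with $m'\le\lceil m/2^d\rceil$. Their combined cost is $O(2^{-d/2}m^{3/2}+m/\varepsilon)$. Summing over $d$ and applying Proposition 2 gives a formulation of $\hat P$ of the claimed size.

Since we rounded down, $P\subseteq\hat P$. Let $(x,y)\in\hat P$ with witness $z\ge0$, and define $y'$ by (3). The proof of Proposition 1 shows that $(x,y')\in P$. By (20),

$$y'_i\le y_i+\varepsilon u_i\sum_kz_{ik}\le y_i+\varepsilon x_i,$$

and likewise $y'_k\le y_k+\varepsilon x_k$. As $x\le y$ on $\hat P$, we obtain $y'\le(1+\varepsilon)y$.

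2. Number the bad suppliers so that $v_l=2\rho\,v_{l+1}$. Let $L_{il}$ be the left side of (4) with $T=\{i\}$, plus $(\rho-1)y_i$. The only indicator variable in this instance of (4) is $y_i$, with coefficient 1. Hence $L_{il}$ is nonnegative on every $\rho$-relaxation.

With $g_{ik}=(u_i+v_k)\pi^{ik}$, equation (7) shows that (9) holds for

$$\lambda_{ik}=\rho(u_i+v_k),\qquad\mu_{il}=u_i+v_l.$$

Since $u_i\le1<v_{l+1}$, we have $\lambda_{i,l+1}<2\rho\,v_{l+1}=v_l<\mu_{il}$. Lemma 2 gives both bounds. □

## 5 Future Research

We have not determined the exact semidefinite size of $P$ when all qualities are distinct. For $m_+=m_-$ it lies between $\Omega(m^{3/2})$ and $O(m^2)$. By Theorems 2 and 4, a lower bound of higher order would have to use facets outside the two classes, and it could not extend to fixed-factor approximations.

Our savings are in matrix order, which is the parameter of the standard logarithmic barrier. They do not extend to the number of matrix entries: for distinct qualities, Theorem 1 shows that the blocks have at least $m_+(m_--1)$ entries in total. We therefore make no claim about running time. It would be useful to know the best size attainable with blocks of intermediate order, and whether the square roots in Lemma 3 can be avoided for rational data.
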